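\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\A}{\bm{A}}
\newcommand{\V}{\bm{V}}
\newcommand{\U}{\bm{U}}
\newcommand{\W}{\bm{W}}
\newcommand{\X}{\bm{X}}
\newcommand{\D}{\bm{D}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bH}{\bm{H}}
\newcommand{\Id}{\bm{I}}
\newcommand{\One}{\bm{1}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\br}{\bm{r}}
\newcommand{\e}{\bm{e}}
\newcommand{\m}{\bm{m}}
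\newcommand{\q}{\bm{q}}
\newcommand{\z}{\bm{z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\mu}
\DeclareMathOperator{\poly}{poly}

\title{A Short Proof that Linear Transformers Learn Sparse Contextual Bigrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To predict a token, a language model must find the relevant part of its context and apply a rule learned in training. Ren, Wang and Lee formalized this as the Sparse Contextual Bigram (SCB). They proved that a one-layer linear transformer, trained by a three-stage proximal gradient method, recovers the SCB, and that only the first stage needs a number of samples polynomial in the sequence length. Their proof follows the stochastic trajectory through about thirty lemmas. In this paper, we prove the same theorem for the same algorithm with five short lemmas, by choosing learning rates for which training ends within four gradient steps. The proof covers every target accuracy and also gives the transfer learning guarantee. Additionally, we give a separate short argument for the small learning rates used in the original analysis.
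\end{abstract}

\section{Introduction}

An attention layer selects positions of the input, and the layer after it transforms the tokens found there. Neither layer is of much use until the other has learned something, and this coupling is the main obstacle to analyzing their training.

The \textbf{Sparse Contextual Bigram} (SCB) of Ren, Wang and Lee \cite{RWL} isolates this obstacle. The last token selects at most $Q$ of $T$ earlier positions, and the label is one Markov transition from the token at one of them. The main theorem of \cite{RWL} says that the hyperparameters of a gradient method can be chosen so that a linear transformer recovers both the positions and the transition matrix. Its proof projects the iterates onto the population trajectory and controls two signals and two errors by coupled inductions.

In this paper, we show that those inductions can be removed. With one layer fixed, the preconditioned population loss is an isotropic quadratic in the other, so a single step of the right length minimizes it. We obtain the following results.
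\begin{itemize}
\item \textbf{Convergence:} The algorithm of \cite{RWL} reaches any accuracy $\eps>0$ in at most four steps. The only outside result we use is Hoeffding's inequality.
\item \textbf{Sample complexity:} The first step uses $\poly(T)$ samples, whatever $\eps$ is. The others use $\poly(N,Q,1/\eps)\log T$ samples, where $N$ is the vocabulary size.
\item \textbf{Transfer learning:} The later steps need only a weak correlation with the target, so a pretrained model can replace the first step.
\item \textbf{Small learning rates:} As a supplement, we treat the original schedule, in which both layers take small steps together, by a discrete Gr\"onwall argument. The main theorem does not depend on it.
\end{itemize}

\subsection{Related works}

\textbf{Training dynamics of transformers.}
The closest work is \cite{RWL}, and we know of no other proof of its main theorem. The model, the algorithm and the expected gradients are due to its authors. So are three observations that we reuse: uniform attention carries a signal of size $1/T$, entrywise control of the gradient noise costs only a factor $\log T$, and normalization removes the scale ambiguity between the layers. We reprove everything we need. More recently, Zhang et al.\ \cite{Zhang} analyzed softmax attention learning a bilinear teacher from Gaussian inputs under the population loss. Y\"uksel et al.\ \cite{Yuksel} studied how several heads learn sparse patterns on high-order Markov data.

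\textbf{Few-step analyses.}
Learning a layer in one large gradient step is a known device for two-layer networks \cite{Ba,Damian}, and few-step arguments for attention appear in \cite{Bietti,Barnfield}. Our schedule is a form of alternating minimization. Its relation to the power method underlies the work of Jain et al.\ \cite{Jain}, and Lee et al.\ \cite{Lee} combined it with thresholding to recover sparse rank-one matrices.

\textbf{Sparse estimation.}
The shrinkage property of soft thresholding that we use is due to Donoho \cite{Donoho}. The SCB resembles Raftery's mixture transition distribution \cite{Raftery}, for which Ost and Takahashi \cite{Ost} recover a sparse set of lags with purpose-built estimators.

\subsection{Outline of this paper}

Section~\ref{sec:setup} recalls the problem. Section~\ref{sec:scratch} states the main theorem and explains each stage, and Section~\ref{sec:transfer} treats transfer learning. The complete proof of the main theorem is in Appendices~\ref{app:step}--\ref{app:main}. Appendices~\ref{app:transfer} and~\ref{app:small} prove the two additional results.

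\section{Setup}\label{sec:setup}

This section restates the setting of \cite{RWL}.

\textbf{Notations.} Given a probability vector $\bmu\in\R^N$, let $\D=\mathrm{diag}(\bmu)$. For matrices with $N$ columns, put $\ip{\U}{\W}=\mathrm{Tr}(\U\D\W^\top)$, with norm $\norm{\cdot}_\mu$. We write $\norm{\U}_\infty$ for the largest absolute entry and $\norm{\U}_1$ for the largest $\ell_1$ norm of a column. The latter norm is submultiplicative, and $\norm{\U}_\mu\le\norm{\U}_1$. For vectors, $\norm{\cdot}$ is the Euclidean norm.

\subsection{Data-generating model: Sparse Contextual Bigram}

Let $\bP\in\R^{N\times N}$ be column-stochastic with $\bP\bmu=\bmu$. Let $\bQ\in\R^{T\times N}$ have probability vectors $\q^{(1)},\dots,\q^{(N)}$ as its columns. A sample consists of i.i.d.\ tokens $x_1,\dots,x_{T+1}\sim\bmu$ and a label $x_o$ with conditional law $\bP\X\q^{(x_{T+1})}$, where $\X=(\e_{x_1},\dots,\e_{x_T})$.

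\begin{assumption}[SCB]\label{ass}
For a constant $C\ge1$:
\begin{enumerate}
\item[(a)] each $\q^{(k)}$ has at most $Q$ nonzero entries;
\item[(b)] these entries lie in $[1/(CQ),C/Q]$, and each $\mu_k$ lies in $[1/(CN),C/N]$;
\item[(c)] $\norm{\bP}_\mu^2-\norm{\bmu}^2\ge\norm{\bmu}^2$;
\item[(d)] $T\ge(NQ)^{10}$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout, and implicit constants may depend on $C$.

\subsection{Transformer architecture}

The parameters are an output layer $\V\in\R^{N\times N}$ and an attention layer $\A=(\ba^{(1)},\dots,\ba^{(N)})\in\R^{T\times N}$. The prediction is $\V\X\ba^{(x_{T+1})}$, and the per-sample loss is
\[
l=\tfrac12\norm{\V\X\ba^{(x_{T+1})}-\e_{x_o}}^2.
\]

\subsection{Training algorithm}

Training starts at $\V_0=\bmu\One^\top$ and $\A_0=\One\One^\top/T$. Let $S_\lambda(z)=\mathrm{sign}(z)\max\{|z|-\lambda,0\}$ be the $\ell_1$ proximal map, applied entrywise. Let $\Pi(\ba)=\ba+(1-\One^\top\ba)\One/T$ be the orthogonal projection onto $\{\One^\top\ba=1\}$, applied columnwise. A step draws $B$ fresh samples, computes their average gradients $\nabla^{(B)}l$ at $(\V,\A)$, and moves to
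\begin{align*}
\V^+&=\V-\eta_V\Big(\Id-\frac{\One\One^\top}{N}\Big)\big(\nabla^{(B)}_{\V}l\big)\D^{-1}\Big(\Id-\frac{\bmu\bmu^\top}{\norm{\bmu}^2}\Big),\\
\A^+&=\Pi(S_\lambda(\A')),\qquad\text{where }\A'=\A-\eta_A\big(\nabla^{(B)}_{\A}l\big)\D^{-1}.
\end{align*}

\noindent\textbf{Algorithm 1} (\cite[Algorithm 1]{RWL}). The learning rates are constant within each stage.
\begin{enumerate}
\item \textbf{Stage 1.} Take steps with $\lambda=0$.
\item \textbf{Thresholding-projection.} Zero the entries of $\A$ below $\lambda_0$ and apply $\Pi$.\footnote{The pseudocode in \cite{RWL} drops the term $\One/T$ of $\Pi$ here. We follow the full definition in its Lemma~E.2.}
\item \textbf{Stage 2.} Take steps with $\lambda=\hat\lambda$.
\item \textbf{Thresholding-normalization.} Zero the entries of $\A$ below a threshold of order $1/Q$, which we take to be $1/(4CQ)$. Divide each column by its sum.
\item \textbf{Stage 3.} Take steps with $\eta_A=\lambda=0$.
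\end{enumerate}

Call $(\V,\A)$ \emph{feasible} if $\One^\top\V=\One^\top$, $\V\bmu=\bmu$ and $\One^\top\A=\One^\top$. Every operation above preserves feasibility. Put $\bar\V=\V-\V_0$, $\bar\bP=\bP-\V_0$, $\bar\A=\A-\A_0$ and $\bar\bQ=\bQ-\A_0$. For feasible parameters, the first two are $\mu$-orthogonal to $\V_0$ and the last two to $\A_0$. The signals of \cite{RWL} are
\[
\alpha_V=\frac{\ip{\bar\V}{\bar\bP}}{K_P},\qquad
\alpha_A=\frac{\ip{\bar\A}{\bar\bQ}}{K_Q},\qquad
\text{where } K_P=\norm{\bar\bP}_\mu^2,\quad K_Q=\norm{\bar\bQ}_\mu^2 .
\]
Since $K_P=\norm{\bP}_\mu^2-\norm{\bmu}^2$, Assumption~\ref{ass} gives
\[
1/N\le K_P\le1,\qquad 1/Q\le\norm{\bQ}_\mu^2\le1.
\]
As in \cite{RWL}, the learner knows $\bmu$, $\norm{\bP}_\mu$ and $\norm{\bQ}_\mu$.

\section{Results for training from scratch}\label{sec:scratch}

Following \cite{RWL}, fix a level $\sigma=\Theta(1/(QN))$ with $\sigma\le1/2$, and let
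\[
\cT_1=\min\{\tau\ge0:\max\{\alpha_{V,\tau},\alpha_{A,\tau}\}\ge\sigma\}.
\]

\begin{theorem}[Main theorem]\label{thm:main}
For every $\eps>0$ and $\delta\in(0,1)$, there are hyperparameters for which Algorithm~1 takes at most four steps and, with probability at least $1-\delta$, ends Stage~1 at time $\cT_1$ and returns
\[
\norm{\A-\bQ}_\mu^2\le\eps,\qquad\norm{\V-\bP}_\mu^2\le\eps.
\]
It uses $O(N^6T^2\log(T/\delta))\le\poly(T,\log(1/\delta))$ samples before $\cT_1$, and $\poly(N,Q,1/\eps)\log(T/\delta)$ samples after $\cT_1$.
\end{theorem}

\begin{remark}
This contains Theorems~3.1 and~G.1 of \cite{RWL}. The latter allows $O(\log(T)/\eta_1+1/(\eta\sigma)+\log(1/\eps)/\eta)$ steps, where $\eta_1,\eta\le1$ are its base learning rates. Our hyperparameters are fixed in advance from known quantities. We also cover all $\eps>0$, whereas the original proof assumes $\eps\gtrsim1/(K_QT)$ in its Corollary~F.3.
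\end{remark}

The schedule is as follows, with a cutoff $T_*=\poly(N,Q,1/\eps)$.
\begin{center}
\begin{tabular}{lccc}
 & steps & $\eta_V$ & $\eta_A$\\\hline
Stage 1 & 1 & $2\sigma T$ & $0$\\
Stage 2, if $T\ge T_*$ & 1 & $0$ & $N/\sigma$\\
Stage 2, if $T<T_*$ & 2 & $T$ & $1/K_P$\\
Stage 3 & 1 & $1/\norm{\bQ}_\mu^2$ & $0$
\end{tabular}
\end{center}

\subsection{The population process}

Lemma~\ref{lem:step} shows that every step has the form
\begin{align}
\V^+-\bP&=(1-\eta_V\norm{\A}_\mu^2)(\V-\bP)+\eta_V\ip{\A}{\bQ-\A}\,\bar\bP-\eta_V\bH_V,\label{eq:V}\\
\A'&=(1-\kappa)\A+\gamma\bQ-\eta_A\bH_A,\label{eq:A}
\end{align}
where $\kappa=\eta_A\norm{\bar\V}_\mu^2$, $\gamma=\eta_A\ip{\bar\V}{\bar\bP}$, and $\bH_V,\bH_A$ are sampling errors of mean zero. Since $\norm{\A_0}_\mu^2=\ip{\A_0}{\bQ}=1/T$, the first identity becomes
\begin{equation}\label{eq:unif}
\V^+-\bP=(1-\eta_V/T)(\V-\bP)-\eta_V\bH_V\qquad\text{when }\A=\A_0.
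\end{equation}

\subsection{Stage 1: creating the signal}

By \eqref{eq:unif}, a step with $\eta_V=2\sigma T$ moves $\V$ a fraction $2\sigma$ of the way to $\bP$. It also multiplies the noise by $2\sigma T$, which accounts for the $\poly(T)$ samples. The later stages use only that the resulting $\V$ is bounded and has correlation at least $\sigma/N$ with $\bar\bP$.

\subsection{Stage 2: learning the attention}

The entries of $\A_0$ equal $1/T$. Hence, by \eqref{eq:A}, one step gives a matrix entrywise close to $\gamma\bQ$. The error in $\V$ enters the expected update only through the scalars $\kappa$ and $\gamma$, so it may be large.

This leaves an entrywise bias of at most $\poly(N,Q)/T$, which matters only if $T<T_*$. In that case $\poly(T)$ samples fit the budget of Stage~2, and we take two steps. The first makes $\V\approx\bP$ by \eqref{eq:unif}. The second then has $\kappa,\gamma\approx1$ and makes $\A\approx\bQ$.

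\subsection{Stage 3: normalization and the output layer}

Thresholding finds the support of $\bQ$, and normalization removes the unknown factor $\gamma$. With $\A\approx\bQ$ and $\eta_V=1/\norm{\bQ}_\mu^2$, the first two coefficients in \eqref{eq:V} nearly vanish, so one more step recovers $\bP$.

\subsection{Small learning rates}

The learning rates used in \cite{RWL} also admit a short analysis. Up to a constant factor, the range of $\eps$ below includes the range covered by the original proof.

\begin{theorem}\label{thm:small}
Let $\eta_1,\eta\in(0,1/10]$ and $(80CQ^2/T)^2\le\eps\le1$. Take $(\eta_V,\eta_A)$ equal to $(\eta_1/K_Q,\eta_1/K_P)$, $(\eta/K_Q,\eta/K_P)$ and $(\eta/K_Q,0)$ in the three stages, and end Stage~1 at $\cT_1$. The other hyperparameters can be chosen so that, with probability at least $1-\delta$, the error bounds of Theorem~\ref{thm:main} hold after
\[
O\big(\log(T)/\eta_1+\log(1/\sigma)/\eta+\log(1/\eps)/\eta\big)
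\]
steps. The sample counts are $\poly(T,1/\eta_1,\log(1/\delta))$ before $\cT_1$ and $\poly(N,Q,1/\eps,1/\eta,\log(T/\delta))$ after $\cT_1$.
\end{theorem}

\section{Results for transfer learning}\label{sec:transfer}

Stage~1 only supplies a weakly correlated output layer, and pretraining can supply one as well.

\begin{theorem}\label{thm:transfer}
Let $\hat\bP$ be column-stochastic with $\hat\bP\bmu=\bmu$ and $\ip{\hat\bP}{\bP}\ge2\norm{\bmu}^2$, and let $\theta\in(0,1]$. Start Algorithm~1 at Stage~2 from $\A_0$ and $\V=\theta\hat\bP+(1-\theta)\V_0$. For every $\eps>0$ and $\delta\in(0,1)$, suitable hyperparameters give the error bounds of Theorem~\ref{thm:main} with probability at least $1-\delta$, using at most three steps and $\poly(N,Q,1/\theta,1/\eps)\log(T/\delta)$ samples.
\end{theorem}

This is the guarantee of \cite[Theorem~4.1]{RWL}. It needs neither the preliminary gradient step nor the hypothesis $\norm{\hat\bP}_\mu=\Theta(\norm{\bP}_\mu)$ used there.

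\section{Conclusion and discussion}

The learning guarantee for the SCB follows from two update identities, applied at most four times. Sparsity is used in the rounding step, where it turns an entrywise error into an $\ell_1$ error at the cost of a factor $Q$. The identities depend on the independence of the context tokens. It would be interesting to know whether approximate versions hold for sequences generated by iterating the model.

\appendix

\section{Limitation}

We keep the simplified architecture, the staged algorithm and the independent tokens of \cite{RWL}. Theorem~\ref{thm:main} uses large learning rates, as the original statement permits. Small rates are covered only in the range of $\eps$ given in Theorem~\ref{thm:small}. We have not optimized the polynomials, and we prove no lower bound for Stage~1.

\section{Expectations and concentration}\label{app:step}

Call a step \emph{$\xi$-accurate} if \eqref{eq:V} and \eqref{eq:A} hold with $\norm{\bH_V}_1\le\xi$ and $\norm{\bH_A}_\infty\le\xi$.

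\begin{lemma}[One step]\label{lem:step}
Let $(\V,\A)$ be feasible with $\norm{\V}_1,\norm{\A}_1\le R$. A step with batch size
\[
B\ge128\,C^4N^4R^6\xi^{-2}\log(4NT/\delta')
\]
is $\xi$-accurate with probability at least $1-\delta'$.
\end{lemma}

\begin{proof}
Condition on $x_{T+1}=k$, drop the superscript $k$, and let $\br=\V\X\ba-\e_{x_o}$. Then
\[
\nabla_{\V}l=\sum_ta_t\,\br\e_{x_t}^\top,\qquad
\partial_{a_t}l=\mathrm{Tr}(\V^\top\br\e_{x_t}^\top),
\]
and the other columns of $\nabla_{\A}l$ vanish. Both $\ba$ and $\q$ sum to $1$, so averaging $\br$ over the label gives $\sum_s(a_s\bar\V-q_s\bar\bP)\e_{x_s}$. The summands are independent, and they are centered because $\bar\V\bmu=\bar\bP\bmu=0$. Therefore
\[
\E[\br\e_{x_t}^\top\mid x_{T+1}=k]=(a_t\bar\V-q_t\bar\bP)\D.
\]
Substitute this into the gradients and average over $k$. As $\V_0$ is orthogonal to $\bar\V$ and $\bar\bP$,
\[
\E[\nabla_{\V}l]\,\D^{-1}=\norm{\A}_\mu^2\bar\V-\ip{\A}{\bQ}\bar\bP,\qquad
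\E[\nabla_{\A}l]\,\D^{-1}=\norm{\bar\V}_\mu^2\A-\ip{\bar\V}{\bar\bP}\bQ.
\]
The two projections in the update of $\V$ fix $\bar\V$ and $\bar\bP$. This proves \eqref{eq:V} and \eqref{eq:A}, with $\bH_V,\bH_A$ the deviations of the preconditioned batch gradients from their means.

Feasibility forces $R\ge1$, so $\norm{\br}_1\le2R^2$ and each gradient entry lies in $[-b,b]$ with $b=2R^3$. By Hoeffding's inequality \cite{Hoeffding}, an average of $B$ i.i.d.\ variables in $[-b,b]$ is more than $u$ from its mean with probability at most $2e^{-Bu^2/(2b^2)}$. Take $u=\xi/(4C^2N^2)$. With probability at least $1-\delta'$, all $N^2+NT\le2NT$ entries deviate by at most $u$. Then $\norm{\bH_A}_\infty\le CNu\le\xi$. Bounding the four factors of $\bH_V$ in turn gives $\norm{\bH_V}_1\le2\cdot Nu\cdot CN\cdot(1+C)\le\xi$.
\end{proof}

Batches are fresh, so we may apply this lemma to each step conditionally on the past.

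\section{Stage 1: creating the signal}

\begin{lemma}\label{lem:one}
A $1/(2NT)$-accurate step from $(\V_0,\A_0)$ with $\eta_V=2\sigma T$ and $\eta_A=\lambda=0$ gives $\A=\A_0$, $\norm{\V}_1\le2$ and $\alpha_V\in[\sigma,3\sigma]$.
\end{lemma}

\begin{proof}
By \eqref{eq:unif}, $\V$ is within $\sigma/N$ in $\norm{\cdot}_1$ of the stochastic matrix $(1-2\sigma)\V_0+2\sigma\bP$. Hence $\norm{\V}_1\le2$ and $|\alpha_V-2\sigma|\le\sigma/(N\sqrt{K_P})\le\sigma$.
\end{proof}

\section{Stage 2: learning the attention}

We use the following property of soft thresholding \cite{Donoho}:
\begin{equation}\label{eq:soft}
|z-m|\le\lambda\quad\Longrightarrow\quad S_\lambda(z)\text{ lies between $0$ and $m$, and within $2\lambda$ of $m$}.
\end{equation}
To check it, assume $m\ge0$ by symmetry. Then $S_\lambda(z)=\max\{z-\lambda,0\}$ and $z-\lambda\in[m-2\lambda,m]$.

Let $\eps,\rho\in(0,1]$, and suppose that Stage~2 starts from a feasible pair with
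\begin{equation}\label{eq:warm}
\A=\A_0,\qquad\norm{\V}_1\le2,\qquad\ip{\bar\V}{\bar\bP}\ge\rho.
\end{equation}
In particular, $\norm{\bar\V}_\mu\le\norm{\V}_\mu\le2$. Define
\[
T_*=\frac{10^3CQ^2}{\rho\sqrt\eps},\qquad
M=\begin{cases}3,&T\ge T_*,\\10^3N^2T,&T<T_*,\end{cases}\qquad
\omega=\frac{\sqrt\eps}{40CQ^2M},\qquad
\xi=\frac{\rho\omega}{M}.
\]
If $T\ge T_*$, Stage~2 is one step with $(\eta_V,\eta_A,\hat\lambda)=(0,1/\rho,\omega)$. Otherwise it is two steps with $(\eta_V,\eta_A,\hat\lambda)=(T,1/K_P,0)$.

\begin{lemma}\label{lem:two}
If these steps are $\xi$-accurate, Stage~2 ends with $\norm{\V-\bP}_1\le M$ and $\norm{\A-\gamma\bQ}_\infty\le3\omega$ for some $\gamma\ge1/2$.
\end{lemma}

\begin{proof}
For the claim about $\A$, it is enough that the last step satisfies
\begin{equation}\label{eq:goal}
\norm{\A'-\gamma\bQ}_\infty\le\omega,\qquad\gamma\ge1/2,\qquad|1-\gamma|\le\omega T.
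\end{equation}
Indeed, each column of $S_{\hat\lambda}(\A')$ is then $\gamma\q+\bm d$, where the entries of $\bm d$ lie in a common interval of length $2\omega$. This is clear for $\hat\lambda=0$ and follows from \eqref{eq:soft} for $\hat\lambda=\omega$. The map $\Pi$ subtracts the mean of $\bm d$ from every entry and adds $(1-\gamma)/T$, leaving an error of at most $3\omega$.

\emph{Case $T\ge T_*$.} The output layer does not move, so $\norm{\V-\bP}_1\le3$. We have $\gamma\in[1,2/\rho]$, $\kappa\in[0,4/\rho]$ and $\omega T\ge8/\rho$. By \eqref{eq:A},
\[
\norm{\A'-\gamma\bQ}_\infty\le\frac4{\rho T}+\frac\xi\rho\le\frac\omega2+\frac\omega3,
\]
and \eqref{eq:goal} follows.

\emph{Case $T<T_*$.} Here $\eta_A\le N$. In the first step, \eqref{eq:A} gives $\norm{\A'}_1\le4N+2N+NT\xi\le7N$. By \eqref{eq:unif} and $\norm{\Pi(\ba)}_1\le1+2\norm{\ba}_1$, the second step starts from
\[
\norm{\V-\bP}_1\le T\xi\le1,\qquad\norm{\A}_1\le15N.
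\]
It therefore has $|1-\gamma|\le NT\xi\le\omega$ and $|1-\kappa|\le3NT\xi$. Thus
\[
\norm{\A'-\gamma\bQ}_\infty\le45N^2T\xi+N\xi\le M\xi\le\omega,
\]
and \eqref{eq:goal} follows. Finally, \eqref{eq:V} and $\norm{\bar\bP}_1\le2$ give
\[
\norm{\V^+-\bP}_1\le T(15N)^2+2T(15N)(16N)+1\le M.\qedhere
\]
\end{proof}

\section{Stage 3: normalization and the output layer}

\begin{lemma}[Normalization]\label{lem:round}
Suppose that $\norm{\A-\gamma\bQ}_\infty\le\beta<1/(4CQ)$ with $\gamma\ge1/2$. Then thresholding-normalization returns a column-stochastic $\hat\A$ with the same support as $\bQ$, and $\norm{\hat\A-\bQ}_1\le4Qβ$.
\end{lemma}

\begin{proof}
Entries on the support of $\bQ$ are at least $1/(2CQ)-\beta>1/(4CQ)$, and the others are at most $\beta$. So thresholding keeps exactly the support. A thresholded column $\bb$, with sum $s$, satisfies $\norm{\bb-\gamma\q}_1\le Q\beta$. Hence $\norm{\gamma\bb/s-\bb}_1=|\gamma-s|\le Q\beta$. Adding the two bounds gives $\gamma\norm{\bb/s-\q}_1\le2Q\beta$.
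\end{proof}

\begin{lemma}[Stages 2 and 3]\label{lem:warm}
Start from \eqref{eq:warm}, run Stage~2 as above, normalize, and let Stage~3 be one step with $\eta_V=1/\norm{\bQ}_\mu^2$. With $\poly(N,Q,1/\rho,1/\eps)\log(T/\delta)$ samples, the output satisfies $\norm{\A-\bQ}_1\le\sqrt\eps$ and $\norm{\V-\bP}_1\le\sqrt\eps$ with probability at least $1-3\delta/4$.
\end{lemma}

\begin{proof}
Suppose that all these steps are $\xi$-accurate. Lemmas~\ref{lem:two} and~\ref{lem:round} give $\norm{\hat\A-\bQ}_1\le12Q\omega\le\sqrt\eps$. In Stage~3 we have $\eta_V\le Q$ and $\norm{\hat\A}_\mu,\norm{\bQ}_\mu\le1$, so
\[
\big|1-\eta_V\norm{\hat\A}_\mu^2\big|\le24Q^2\omega,\qquad
\eta_V\big|\ip{\hat\A}{\bQ-\hat\A}\big|\le12Q^2\omega.
\]
By \eqref{eq:V},
\[
\norm{\V^+-\bP}_1\le24Q^2\omega M+24Q^2\omega+Q\xi\le40Q^2\omega M\le\sqrt\eps.
\]

There are at most three steps, and each starts from $\norm{\V}_1,\norm{\A}_1\le M+1$ if the earlier ones were accurate. Apply Lemma~\ref{lem:step} with $R=M+1$ and $\delta'=\delta/4$. In both cases $M\le10^3N^2T_*$, so $R$ and $1/\xi$ are at most $\poly(N,Q,1/\rho,1/\eps)$. This gives the sample bound.
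\end{proof}

\section{Proof of the main theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\eps\le1$. Let Stage~1 be the step in Lemma~\ref{lem:one}. By Lemma~\ref{lem:step} with $R=1$, a batch of $O(N^6T^2\log(T/\delta))$ samples makes it $1/(2NT)$-accurate with probability at least $1-\delta/4$. Both signals are $0$ initially and $\alpha_V\ge\sigma$ after this step, so $\cT_1=1$.

Thresholding-projection with $\lambda_0=0$ fixes $\A_0$. Hence \eqref{eq:warm} holds with $\rho=\sigma/N\le\sigma K_P$, and $1/\rho=O(QN^2)$. Lemma~\ref{lem:warm} and $\norm{\cdot}_\mu\le\norm{\cdot}_1$ finish the proof.
\end{proof}

\section{Transfer learning}\label{app:transfer}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
The initial pair is feasible, $\norm{\V}_1=1$, and $\ip{\bar\V}{\bar\bP}=\theta(\ip{\hat\bP}{\bP}-\norm{\bmu}^2)\ge\theta/N$. Apply Lemma~\ref{lem:warm} with $\rho=\theta/N$.
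\end{proof}

\section{Small learning rates}\label{app:small}

This section proves Theorem~\ref{thm:small}. The population signal grows geometrically, so each stage lasts a logarithmic time. Gr\"onwall's inequality then loses only a polynomial factor, which the batch size absorbs.

Put $\z=(\U,\W)=(\bar\V/\sqrt{K_P},\bar\A/\sqrt{K_Q})$, with $\norm{\z}^2=\norm{\U}_\mu^2+\norm{\W}_\mu^2$. Let $\U_*=\bar\bP/\sqrt{K_P}$, $\W_*=\bar\bQ/\sqrt{K_Q}$ and $\nu=1/(TK_Q)$. Assumption~\ref{ass}(c) forces $N\ge2$, so $T\ge1024Q$. Since $K_Q=\norm{\bQ}_\mu^2-1/T$, we get $1/T\le\nu\le10^{-3}$.

Write $h$ for the current base rate, $\eta_1$ or $\eta$. By \eqref{eq:V} and \eqref{eq:A}, a noiseless step with $\lambda=0$ maps $\z$ to $\z+hF(\z)$, where
\[
F(\z)=\Big((\ip{\W}{\W_*}+\nu)\U_*-(\norm{\W}_\mu^2+\nu)\U,\ \ \ip{\U}{\U_*}\W_*-\norm{\U}_\mu^2\W\Big).
\]
On the ball $\norm{\z}\le2$, this cubic map is $L$-Lipschitz for an absolute constant $L\ge1$.

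\paragraph{Part I: the population process.}
Started at $0$ with the same rates as the algorithm, the noiseless iterates are $\z^*_\tau=(u_\tau\U_*,w_\tau\W_*)$, where
\[
u^+=u+h(1-uw)w+h\nu(1-u),\qquad w^+=w+h(1-uw)u.
\]
This is the recursion found in \cite{RWL}. Let $\cT_2$ be the first time that $w\ge0.55$. We claim that $0\le w\le u\le w+2\nu$ up to $\cT_2$. If this holds and $w<0.55$, then $1-uw\ge1/2$ and $1-u\ge1/4$, so the identity
\[
u^+-w^+=(1-h(1-uw))(u-w)+h\nu(1-u)
\]
preserves the claim. It follows that $u,w\le0.7$ and $\norm{\z^*}\le1$ up to $\cT_2$. The same bounds show that $s=u+w+\nu/2$ satisfies $s^+\ge(1+h/2)s\ge e^{h/3}s$. Since $s\le2$,
\begin{equation}\label{eq:time}
\sum_{\tau\le j<\cT_2}h_j\le3\log(2/s_\tau).
\end{equation}

Let $\Delta_\tau=\norm{\z_\tau-\z_\tau^*}$. Each signal is within $\Delta$ of $u$ or $w$, respectively, and
\begin{equation}\label{eq:entry}
\norm{\A-w\bQ-(1-w)\A_0}_\infty\le\sqrt{CN}\,\Delta.
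\end{equation}
Call $\norm{\z^+-\z-hF(\z)}$ the \emph{defect} of a step. If $\Delta\le1$ and the defect is at most $h\zeta$, then
\begin{equation}\label{eq:gron}
\Delta^++\zeta\le e^{Lh}(\Delta+\zeta).
\end{equation}
The bounds below keep $\Delta\le1$, and hence $\norm{\z}\le2$, by induction. Set
\[
\Gamma=(4/\sigma)^{3L}=\poly(N,Q),\qquad\beta=\frac{\sqrt\eps}{40CQ^2}\ge\frac2T.
\]

\paragraph{Part II: Stage 1.}
When $\norm{\z}\le2$, both layers have $\norm{\cdot}_1\le\poly(T)$, and a $\xi$-accurate step has defect at most $h\xi\poly(T)$. By \eqref{eq:time}, the rates sum to at most $3\log(4T)$. So \eqref{eq:gron}, with a small enough $\xi=1/\poly(T)$, gives
\[
\Delta_\tau\le\frac1{4T\Gamma\sqrt{CN}}\le\min\{\sigma/2,\,0.05\}\qquad\text{for all }\tau\le\min\{\cT_1,\cT_2\}.
\]
If Stage~1 lasts until $\cT_2$, then $\alpha_A\ge1/2\ge\sigma$ at that time. Thus $\cT_1\le\cT_2$ and $\cT_1\le3\log(4T)/\eta_1$.

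At $\cT_1$ we have $s\ge\sigma/2$, and by \eqref{eq:entry} every entry of $\A$ is at least $0.3/T-1/(4T)>0$. Hence $\norm{\A}_1=1$, and thresholding-projection with $\lambda_0=0$ changes nothing.

\paragraph{Part III: Stage 2.}
Run this stage until $\cT_2$. By \eqref{eq:time}, $\eta(\cT_2-\cT_1)\le3\log(4/\sigma)$. Suppose that its steps are $\xi$-accurate with $\xi\le\hat\lambda/N$. Fix a column, and let
\[
\m=(1-\eta\norm{\U}_\mu^2)\ba+\eta\alpha_V\q,\qquad\bb=S_{\hat\lambda}(\ba').
\]
The noiseless update is $\Pi(\m)$ and the actual one is $\Pi(\bb)$. By \eqref{eq:A} and \eqref{eq:soft}, each $b_t$ lies between $0$ and $m_t$. Therefore
\[
\norm{\Pi(\bb)}_1\le\norm{\bb}_1+\norm{\m-\bb}_1+|1-\One^\top\m|
=\norm{\m}_1+|1-\One^\top\m|\le\norm{\ba}_1+8\eta.
\]
So $\norm{\ba}_1$ and $\norm{\m}_1$ stay at most $R_A=1+24\log(4/\sigma)$. Also, $\norm{\z}\le2$ gives $\norm{\V}_1\le1+2\sqrt CN$. Using \eqref{eq:soft} again,
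\[
\norm{\Pi(\bb)-\Pi(\m)}^2\le\norm{\bb-\m}_\infty\norm{\bb-\m}_1\le2\hat\lambda R_A.
\]
The defect is thus at most $\sqrt{2\hat\lambda R_A/K_Q}+\eta\xi/(K_Q\sqrt{K_P})$. Since $K_Q\ge1/(2Q)$, we can choose $\hat\lambda$ and $\xi$ of size $1/\poly(N,Q,1/\eps,1/\eta)$ to make this at most $\eta\zeta$, where $\zeta=\beta/(4\Gamma\sqrt{CN})$. Then \eqref{eq:gron} gives
\[
\Delta_\tau\le\Gamma(\Delta_{\cT_1}+\zeta)\le\frac{\beta}{2\sqrt{CN}}
\]
throughout the stage. By \eqref{eq:entry}, the stage ends with $\norm{\A-w\bQ}_\infty\le1/T+\beta/2\le\beta$ and $w\ge1/2$.

\paragraph{Part IV: Stage 3 and concentration.}
Lemma~\ref{lem:round} gives $\norm{\hat\A-\bQ}_1\le4Q\beta\le\sqrt\eps/(10Q)$ and $\norm{\hat\A}_\mu^2\ge1/Q$. Hence $|\norm{\hat\A}_\mu^2-K_Q|\le1/(4Q)$, so $c=\eta_V\norm{\hat\A}_\mu^2$ lies in $[\eta/2,2\eta]$, and $\eta_V\le cQ$. For $\beta$-accurate steps, \eqref{eq:V} yields
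\[
\norm{\V^+-\bP}_\mu\le(1-c)\norm{\V-\bP}_\mu+cQ(4Q\beta+\beta)\le(1-c)\norm{\V-\bP}_\mu+c\sqrt\eps/8.
\]
This error starts at most $3$ and stays at most $3$, so $\norm{\V}_1=O(N)$. After $\lceil(2/\eta)\log(6/\sqrt\eps)\rceil$ steps it is at most $\sqrt\eps$.

Finally, apply Lemma~\ref{lem:step} to every step, sharing a failure probability of $\delta/2$ over Stage~1 and another $\delta/2$ over the later stages. In Stage~1, $R$ and $1/\xi$ are at most $\poly(T)$. Afterwards they are at most $\poly(N,Q,1/\eps,1/\eta)$. Multiplying the batch sizes by the step counts proves Theorem~\ref{thm:small}.\qed

\end{document}
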